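# Plug-and-play distributed state estimation without weak coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discrete-time linear plants made of state-coupled subsystems. Each subsystem has a Local State Estimator (LSE) that reconstructs the local state and receives data from its parents only. We show that Luenberger LSEs, of the same order as their subsystems and with one fixed set of synchronized periodic gains, can be made convergent for every set of plugged-in subsystems if and only if every subnetwork is detectable. No bound on the coupling is needed.

When every subnetwork is observable, two randomized designs succeed with probability one. The first computes deadbeat gains for a given network from parent-to-child messages and a bound on the plant order. The second never refuses a plug-in and never changes an installed gain.

We also consider three properties of a linear estimator: time invariance, local orders independent of the network size, and absence of redesign. Under the detectability condition any two can be achieved, but in general not all three.

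The results concern convergence. Our periods can be exponential in the number of subsystems, and error bounds under disturbances depend on the whole plant.

## 1 Introduction

When a plant consists of many interacting subsystems, it is natural to give each one an LSE that reconstructs its own state and listens only to its parents, i.e. the subsystems acting on it. Riverso, Farina, Scattolini and Ferrari-Trecate [1] showed that the resulting Distributed State Estimator (DSE) can be designed in a Plug-and-Play (PnP) fashion: an addition triggers the redesign of the newcomer's children at most, and a removal triggers none. Their method rests on a small-gain test, and a subsystem that fails it is refused.

The PnP Kalman filter in [2] also uses a small-gain condition, while the observer in [3] is built for plants that remain stable under disconnections. Distributed observers that need only detectability or observability and suitable connectivity are known [4–6]. However, each of their nodes reconstructs the whole plant, which is fixed at design time. Overlapping covers can reduce their order [7]. In decentralized control, the classical stabilization results [8–10] use compensators whose order grows with the plant. The spreading of this order among stations has been studied for special or generic plants [11, 12].

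In this paper we determine which plants admit a convergent PnP estimator of the form used in [1], once its gains may be periodic. We prove the following.

1. Gains that work in all configurations exist if and only if every subnetwork is detectable. Their worst-case convergence rate equals that of centralized observers redesigned for each configuration (Theorem 1).
2. If every subnetwork is observable, deadbeat gains for a given configuration can be computed through parent-to-child messages, given a bound on the plant order (Theorem 2).
3. If every subnetwork is detectable, time-invariant LSEs of order at most $4n_i+4$ suffice for any single configuration, where $n_i$ is the subsystem order. No size-independent order suffices for all configurations at once (Theorem 3).
4. For a fixed sequence of arrivals whose subnetworks are observable, each gain can almost surely be designed once, on arrival, and never changed (Theorem 4).

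The error sets prescribed in [1] are guaranteed here only for sufficiently small disturbances and initial errors. Section 5 shows that strong coupling makes some such restriction unavoidable for this structure.

Several tools have precedents. Generic gains that expose all modes to one station go back to [9, 10]. Concatenating deadbeat controllers for several plants is an idea from [13], and nullification by memoryless time-varying feedback was studied for a single channel in [14]. Eigenvalue assignment with complex parameters follows [15, 16]. The rank argument behind our lower bound comes from algebraic complexity [17, 18].

Section 2 states the problem. Section 3 presents the existence and synthesis results, and Section 4 treats PnP operations. An example and conclusions follow in Sections 5 and 6. All proofs are collected in Section 7.

**Notation.** We write $a:b=\{a,\dots,b\}$, and $\varrho(\cdot)$ is the spectral radius. For sets $S,U$ of subsystems, $A_{SU}$ is the submatrix with block rows $S$ and block columns $U$, and $A_S=A_{SS}$. Similarly, $C_S=\mathrm{diag}(C_i)_{i\in S}$, $n_S=\sum_{i\in S}n_i$ and $p_S=\sum_{i\in S}p_i$. The space of state vectors supported on $S$ is $X_S$. A property is *generic* if it holds outside a proper complex algebraic subset. It then holds for almost all real parameters.

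## 2 Distributed state estimator

The plant consists of the subsystems

$$x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+D_iw_i,\qquad y_i=C_ix_i,\qquad i\in\mathcal M=1:M. \tag{1}$$

Here $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^{p_i}$, $n=n_{\mathcal M}$, and $\mathcal N_i=\{j\ne i:A_{ij}\neq0\}$ is the set of parents. The input $u_i$ is known locally, and $w_i$ lies in a bounded set $\mathbb W_i$. Subsystems with $C_i=0$ are allowed.

A *configuration* is a nonempty set $T\subseteq\mathcal M$ of plugged-in subsystems. As in [1], unplugging $j$ deletes the terms indexed by $j$ and leaves the other matrices unchanged. The corresponding *subnetwork* is the pair $(A_T,C_T)$. We define

$$\Lambda=\{\lambda:\ \lambda\text{ is an unobservable eigenvalue of some subnetwork}\},\qquad \rho_*=\max_{\lambda\in\Lambda\cup\{0\}}|\lambda|.$$

All subnetworks are detectable exactly when $\rho_*<1$, and observable exactly when $\Lambda=\emptyset$.

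We use the LSEs of [1], with gains that are $P$-periodic with respect to a common clock:

$$\tilde x_i^+=B_iu_i+\sum_{j\in(\{i\}\cup\mathcal N_i)\cap T}\big[A_{ij}\tilde x_j-L_{ij}(t)(y_j-C_j\tilde x_j)\big]. \tag{2}$$

The gains are *local* if $L_{ij}=0$ for $j\ne i$. For $w=0$, the error $e=x-\tilde x$ obeys

$$e^+=\bar A_T(t)e,\qquad \bar A_{ij}(t)=A_{ij}+L_{ij}(t)C_j. \tag{3}$$

The *monodromy* of $T$ is $\Phi_T=\bar A_T(P-1)\cdots\bar A_T(0)$, and its *rate* is $\rho_T=\varrho(\Phi_T)^{1/P}$.

**Problem 1.** Find periodic gains, independent of $T$, such that $\rho_T<1$ for every configuration $T$. $\square$

If $A_Tv=\lambda v$ and $C_Tv=0$, then $\bar A_T(t)v=\lambda v$ for all gains. Hence

$$\max_T\rho_T\ge\rho_*. \tag{4}$$

The same bound holds for centralized Luenberger observers chosen separately for each $T$. If $\rho_*\geq1$, no estimator of any kind converges in all configurations, since two trajectories with equal inputs and outputs need not approach each other.

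The matrices $\bar A_T(t)$ are block triangular with respect to the strongly connected components of $T$. It is therefore enough to consider strongly connected configurations, singletons included. We denote their number by $\kappa<2^M$.

## 3 Decentralization of LSE design

Our main result states that (4) is the only obstruction.

**Theorem 1.** *For every plant (1) there are gains of period $P\le\kappa(M+1)n^2$ such that, for every configuration $T$, each nonzero eigenvalue of $\Phi_T$ equals $\lambda^P$ for some $\lambda\in\Lambda$. These gains attain equality in (4). In particular, Problem 1 is solvable if and only if every subnetwork is detectable. One can take $L_{ij}(t)=A_{ij}K_j(t)$ for $j\neq i$.*

*Proof.* See Appendix 7.1. $\square$

With gains of this form, no output is transmitted. Each LSE sends its children the single vector $\tilde x_j-K_j(t)(y_j-C_j\tilde x_j)\in\mathbb R^{n_j}$. States and messages thus have the local dimension, although the stored table of gains has length $P$.

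The correction $K_j$ cannot always be dropped. For $x_1^+=2x_2$, $x_2^+=2x_1$, with only $x_1$ measured, all subnetworks are detectable, but local gains give $\det\bar A(t)=-4$ at all times.

**Remark 1.** Let $\mathbb E_i$ be prescribed bounded neighborhoods of the origin. For any solution of Problem 1, exponential stability yields $\theta>0$ such that $e_i(0)\in\theta\mathbb E_i$ and $w_i(t)\in\theta\mathbb W_i$, for all $i$ and $t$, imply $e_i(t)\in\mathbb E_i$ in every configuration. The number $\theta$ depends on the whole plant. $\square$

**Remark 2.** Transposing and reversing time gives a result for control. One periodic memoryless feedback $u_i=\sum_{j\in(\{i\}\cup\mathcal N_i)\cap T}K_{ij}(t)x_j$ can stabilize all configurations if and only if every subnetwork is stabilizable. $\square$

### 3.1 Synthesis of LSEs by test vectors

The proof of Theorem 1 uses the collective model. Under observability, this can be avoided. In Algorithm 1 the LSEs simulate (3) on random test vectors and annihilate them one at a time. All random draws are independent, with standard Gaussian entries.

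**Algorithm 1** (executed in parallel by each LSE $i$)

**Input:** $A_{ii}$, $C_i$, $\{A_{ij}\}_{j\in\mathcal N_i}$ and a common integer $N\ge n$.

**Output:** local gains $L_{ii}(t)$, $t\in0:N^2-1$.

Draw $z_i^1,\dots,z_i^N\in\mathbb R^{n_i}$. For $t=0,\dots,N^2-1$:

1. Receive the parents' test vectors and compute $f_i^k=A_{ii}z_i^k+\sum_{j\in\mathcal N_i}A_{ij}z_j^k$ for all $k$.
2. If $t+1=kN$ for an integer $k$, let $c=C_iz_i^k$ and set $L_{ii}(t)=-f_i^kc^\top/\|c\|^2$, or $L_{ii}(t)=0$ if $c=0$. At all other times, draw $L_{ii}(t)$ at random.
3. Replace $z_i^k$ by $f_i^k+L_{ii}(t)C_iz_i^k$ for all $k$.

**Theorem 2.** *If every subnetwork is observable, then with probability one the gains of Algorithm 1 give $\Phi_T=0$ for the configuration $T$ in which it is run.*

*Proof.* See Appendix 7.3. $\square$

No LSE needs the model of another subsystem, and the test vectors can be discarded after the design.

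### 3.2 Time-invariant LSEs

We now ask whether extra states can replace periodicity. Consider LSEs

$$\xi_i^+=E_iu_i+\sum_{j\in(\{i\}\cup\mathcal N_i)\cap T}(F_{ij}\xi_j+G_{ij}y_j),\qquad \tilde x_i=H_i\xi_i,\qquad \xi_i\in\mathbb R^{q_i}, \tag{5}$$

with arbitrary constant matrices. This DSE is *convergent in $T$* if $F_T$ is Schur and, for $w=0$, the errors tend to zero for all initial states and inputs.

**Theorem 3.**

*(I) If every subnetwork is detectable, some DSE (5) with $q_i=Pn_i$, where $P$ is as in Theorem 1, is convergent in all configurations.*

*(II) If every subnetwork is detectable, then for each configuration $T$ and each $\epsilon\in(0,1)$ some DSE (5) with $q_i\le4n_i+4$ is convergent in $T$ and has $\varrho(F_T)\le\max\{\rho_*,\epsilon\}$.*

*(III) For every integer $q\geq1$ there is a plant, with all subnetworks observable, for which no DSE (5) with all $q_i\le q$ is convergent in all configurations. This holds even if the matrices of each LSE may depend on which of its parents are present. Each subsystem has order at most four, at most two parents and at most two children. One can arrange either that all plant coefficients have modulus at most $2$, or that $M=16q+14$.*

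*Proof.* See Appendix 7.4. $\square$

Theorem 1 and parts (I) and (II) each achieve two of the three properties named in the abstract. Part (III) excludes the combination of all three, even when children are retuned as in [1]. The construction in (I) applies to any periodic gains, so (III) also shows that the period in Theorem 1 cannot be bounded independently of $M$.

## 4 Plug-and-play operations

We now let subsystems arrive one at a time and number them in order of arrival. The sequence of subsystems and couplings is arbitrary and unknown to the designer, but it does not depend on the designer's random draws.

### 4.1 Plugging in operation

**Theorem 4.** *Fix $\rho\in(0,1)$ and a sequence of subsystems all of whose finite subnetworks are observable. There is a randomized procedure that, when subsystem $m$ arrives, chooses a periodic local gain $L_{mm}$, using no information on later arrivals and changing no other gain. With probability one it succeeds for every $m$, and $\rho_T<\rho$ for every configuration $T\subseteq1:m$.*

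*Proof.* See Appendix 7.5. $\square$

Thus no subsystem is refused. The children of the newcomer only add the model term $A_{jm}\tilde x_m$ to (2).

**Remark 3.** The procedure must decide which gains give the required rate in configurations $R\cup\{m\}$ with $R\subseteq1:m-1$. The installed network $R$ already has rate below $\rho$, so its hidden modes are irrelevant. The decision depends only on $A_{mm}$, $C_m$ and the periodic input-output maps from $e_m$ to $\sum_{j\in R}A_{mj}e_j$. The newcomer can measure such a map by sending test signals to its children and recording its parents' messages. There may be exponentially many sets $R$ to examine. $\square$

### 4.2 Unplugging operation

With the gains of Theorem 1 (for $\rho_*<1$) or Theorem 4, any set of subsystems can be removed and later reconnected with no computation. The nominal error converges once the configuration stops changing.

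If all subnetworks are observable, the long period can be avoided by repeating Algorithm 1 on line every $N^2$ steps, with the same stored random numbers. The gains then follow the configuration automatically, at the cost of propagating $N$ test vectors. There are finitely many configurations, so Theorem 2 holds almost surely for all of them. The nominal error therefore vanishes after the first complete run during which the configuration is constant.

## 5 Example

Consider a chain of $M\ge2$ second-order subsystems

$$x_{i,1}^+=x_{i,2},\qquad x_{i,2}^+=a\,(x_{i-1,2}+x_{i+1,2}),\qquad y_i=x_{i,1},$$

where $a\ne0$ and absent neighbors contribute zero. Every subnetwork is observable in two steps.

For $|a|\ge1$, the test of [1] fails for two adjacent subsystems $i,j$, whatever the gains and error sets. Indeed, it implies $\bar A_{ij}\mathbb E_j\subset\operatorname{int}\mathbb E_i$. Let $\eta_i=\max\{v:(0,v)\in\mathbb E_i\}$. Since $\bar A_{ij}(0,v)=(0,av)$, the test requires both $|a|\eta_j<\eta_i$ and $|a|\eta_i<\eta_j$.

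Periodic gains work for every $a$. The strongly connected configurations are segments of length $m\le M$. If all LSEs use the same local gain $(l_1,l_2)$, diagonalizing the coupling splits (3) into blocks

$$\begin{bmatrix}l_1&1\\ l_2&\sigma\end{bmatrix},\qquad \sigma=2a\cos\frac{\pi k}{m+1},\quad k\in1:m.$$

For $(l_1,l_2)=(-\sigma,-\sigma^2)$ the block has zero square. Applying each of these gains for two steps gives a schedule of period $M(M+1)$ that is deadbeat in every segment. Distinct maximal segments are uncoupled, so it is deadbeat in every configuration.

Strong coupling still has a price. For any gains in (2), an initial error $(0,1)$ at subsystem $1$ produces the error $(0,a^{M-1})$ at subsystem $M$ after $M-1$ steps. For $|a|>1$, no choice of gains gives error bounds independent of $M$.

## 6 Conclusions

For Luenberger LSEs with periodic gains, convergent PnP estimation is possible exactly when every subnetwork is detectable. Under observability, the gains can be computed by local messages, or installed once and for all as subsystems arrive. Time-invariant LSEs must in general choose between size-independent order and freedom from redesign. The shortest period that serves all configurations, and the best error bounds attainable under strong coupling, remain to be determined.

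## 7 Appendix

We say that subsystem $i$ *sees* a vector $e$ if $C_ie_i\ne0$, and sees a subspace if it sees one of its vectors. Two observations are used throughout.

- If $i$ sees $e$, then $L_{ii}C_ie_i$ can be given any value by choosing $L_{ii}$.
- If every vector can be sent to zero by a finite gain sequence, then so can the whole space. Send the first basis vector to zero, then the current image of the second, and so on.

### 7.1 Proof of Theorem 1

Fix a strongly connected configuration and drop its index. We may keep the symbols $n$ and $M$, which bound its order and size. We use the matrices

$$\bar A=A+AKC+K'C,\qquad K,K'\text{ block diagonal}. \tag{6}$$

They correspond to $L_{ii}=A_{ii}K_i+K_i'$ and $L_{ij}=A_{ij}K_j$. A vector is *reachable from $e$* if it is the image of $e$ under a product of such matrices. Let $\mathcal R_S=\sum_{k=0}^{n-1}A^kX_S$, which is an $A$-invariant subspace.

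**Lemma 1.** *If every $i\in S$ sees $e$, then every vector in $A^ne+\mathcal R_S$ is reachable from $e$ in $n$ steps.*

*Proof.* Choose $\omega(t)\in X_S$ so that the solution of $f(t+1)=Af(t)+\omega(t)$, $f(0)=e$, reaches the target at time $n$. Set $d(0)=d(n)=0$. For $0<t<n$, choose $d(t)\in X_S$ so that every $i\in S$ sees $f(t)+d(t)$. This is possible because $C_i\ne0$ for $i\in S$. Then $e(t)=f(t)+d(t)$ satisfies

$$e(t+1)=Ae(t)-Ad(t)+\omega(t)+d(t+1).$$

For $t<n$ every $i\in S$ sees $e(t)$. We can therefore solve $KCe(t)=-d(t)$ and $K'Ce(t)=\omega(t)+d(t+1)$. $\square$

Call a real subspace $V$ *invariant* if all matrices (6) preserve it, and let $S(V)$ be the set of subsystems that see $V$. Then $V$ is invariant if and only if

$$AV\subseteq V\quad\text{and}\quad X_{S(V)}\subseteq V. \tag{7}$$

Necessity follows by taking $K=0$ and varying $K'$. Sufficiency is immediate from (6).

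Take a maximal chain of invariant subspaces, and let $V'\subsetneq V$ be consecutive members. There are two cases.

*Case 1: $S(V')=S(V)=:S$.* By (7), $(\bar A-A)V\subseteq X_S+AX_S\subseteq V'$. Hence all matrices (6) act on $V/V'$ as $A$ does.

Let $U$ be the complement of $S$. We can write $V=X_S\oplus W$ and $V'=X_S\oplus W'$ with $W'\subset W\subseteq X_U$. Both $W$ and $W'$ are $A_U$-invariant, and $C_UW=0$. The action of $A$ on $V/V'$ is that of $A_U$ on $W/W'$. Its eigenvalues are unobservable eigenvalues of subnetwork $U$, so they lie in $\Lambda$.

*Case 2: some $i$ sees $V$ but not $V'$.* We show that any $v\in V\setminus V'$ can be sent into $V'$ in at most $(M+1)n$ steps.

Consider the span of $V'$ and the vectors reachable from $v$ in at most $k$ steps. It grows strictly with $k$ until it is invariant, and then it equals $V$ by maximality of the chain. Since $i$ sees $V$ but not $V'$, we can reach in fewer than $n$ steps a vector $e$ seen by $i$.

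Let $S\ni i$ be the set of subsystems that see $e$. Suppose some $j\notin S$ sees $\mathcal R_S$. The output of each member of $S\cup\{j\}$ is then nonconstant on the affine space $A^ne+\mathcal R_S$, so some point of this space is seen by all of them. Move there by Lemma 1, and update $e$ and $S$.

After at most $M-1$ such moves, no subsystem outside $S$ sees $\mathcal R_S$. By (7), $\mathcal R_S$ is now invariant. It lies in $V$ because $S\subseteq S(V)$. It does not lie in $V'$ because $i$ sees it. Maximality gives $V=V'+\mathcal R_S$. Therefore $A^ne+\mathcal R_S$ meets $V'$, and one more use of Lemma 1 proves the claim.

Treating a basis of $V/V'$ one vector at a time, we obtain at most $(M+1)n\dim(V/V')$ steps whose product vanishes on $V/V'$.

Now concatenate these sequences over all quotients in Case 2, and then over all $\kappa$ strongly connected configurations. Subsystems outside the configuration being treated use zero gains. The total length $P$ is at most $\kappa(M+1)n^2$. If the sequence is empty, take $P=1$ and zero gains.

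For each strongly connected configuration, every step of this schedule has the form (6) and preserves its chain. The monodromy acts as $A^P$ on quotients in Case 1. It acts as zero on quotients in Case 2, because one of its subproducts does. This proves the spectral statement, which extends to all configurations by block triangularity. The remaining statements follow from (4). $\square$

### 7.2 Generic local gains

Fix a configuration and drop its index. For a subset $U$ with complement $U^c$, define

$$\Gamma_U(z)=C_U(zI-A_U)^{-1}A_{UU^c},$$

with $\Gamma_U\equiv0$ if $U$ or $U^c$ is empty. If subnetwork $U$ is observable, then

$$\Gamma_U\equiv0\iff A_{UU^c}=0, \tag{8}$$

because $\Gamma_U\equiv0$ says that the columns of $A_{UU^c}$ are unobservable.

Let $\chi(z,L)=\det(zI-A-LC)$ for complex block-diagonal $L$. Factor it as $\chi_0(z)\chi_1(z,L)$, with both factors monic in $z$, where $\chi_0$ collects all irreducible factors that do not involve $L$.

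**Lemma 2.** *The roots of $\chi_0$ lie in $\Lambda$. For generic $L$, the roots of $\chi_1$ are simple and lie outside $\Lambda\cup\{0\}$, and their right and left eigenvectors $v,u$ satisfy the following.*

*(a) Some subsystem sees $v$, and $\Gamma_U\equiv0$ for $U=\{i:C_iv_i=0\}$.*

*(b) $\Gamma_S\equiv0$ for $S=\{i:u_i\ne0\}$.*

*Proof.* Changing one entry of $L$ perturbs $A+LC$ by a matrix of rank at most one. Hence $\chi$ has degree at most one in each entry, and no factor involving $L$ is repeated. The discriminant of $\chi_1$ in $z$ is therefore a nonzero polynomial in $L$. Moreover, $\chi_1(\lambda,\cdot)\not\equiv0$ for each fixed $\lambda$, since $z-\lambda$ does not divide $\chi_1$. So the roots of $\chi_1$ are generically simple and avoid the finite set $\Lambda\cup\{0\}$.

For the rest we count dimensions. An algebraic family of dimension less than $c$, consisting of affine subspaces of codimension $c$, is contained in a proper algebraic subset.

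Let $v$ be a right eigenvector with eigenvalue $\lambda\notin\Lambda$. Let $S$ be the set of subsystems that see it, and $U=S^c$. Then $S\ne\emptyset$, since $\lambda\notin\Lambda$, and

$$(\lambda I-A_U)v_U=A_{US}v_S,\qquad C_Uv_U=0. \tag{9}$$

The remaining eigenvector equations are $L_{ii}C_iv_i=((\lambda I-A)v)_i$ for $i\in S$. They impose $n_S$ independent affine conditions on $L$.

Since $\lambda\notin\Lambda$, $v_S$ determines $v_U$ in (9). For fixed $\lambda$, the solutions up to scale thus have dimension at most $n_S-1$. There are finitely many sets $S$, so a fixed $\lambda\notin\Lambda$ is not an eigenvalue for generic $L$. This proves the claim on $\chi_0$.

Suppose $\Gamma_U\not\equiv0$. For all but finitely many $\lambda$, (9) also forces $v_S$ into the proper subspace $\ker\Gamma_U(\lambda)$. The pairs $(\lambda,v)$, with $\lambda$ now free and $v$ up to scale, then have dimension at most $n_S-1$. Generic $L$ avoids all of them, which proves (a).

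For a left eigenvector with support $S$, put $\mu_i=L_{ii}^\top u_i$ for $i\in S$. Then

$$u_S^\top(\lambda I-A_S)=\mu^\top C_S,\qquad u_S^\top A_{SS^c}=0.$$

For $\lambda\notin\Lambda$, the solutions $(u_S,\mu)$ of the first equation form a space of dimension $p_S$. If $\Gamma_S\not\equiv0$, then for all but finitely many $\lambda$ the second equation adds the nontrivial condition $\mu^\top\Gamma_S(\lambda)=0$. The triples $(\lambda,u_S,\mu)$, with $(u_S,\mu)$ up to scale, then have dimension at most $p_S-1$. Each imposes the $p_S$ independent conditions $L_{ii}^\top u_i=\mu_i$. This proves (b). $\square$

### 7.3 Proof of Theorem 2

Fix $i$, and let $Q$ consist of $i$ and its ancestors in $T$. The errors on $Q$ evolve autonomously. Apply Lemma 2 to $Q$, noting that $\chi_0=1$ because $\Lambda=\emptyset$.

Suppose that, for generic $L$, subsystem $i$ does not see some eigenvector. By (a) and (8), the set of subsystems not seeing it is closed under taking parents. This set is then all of $Q$, contradicting (a). By the Hautus test, some real constant local gain therefore makes $Q$ observable from $y_i$ alone.

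Let $e(0)$ be a fixed vector, and apply $N-1$ random local gains. We claim that almost surely

$$i\text{ sees }e(N-1),\quad\text{or}\quad e_Q(N-1)=0. \tag{10}$$

If $e_Q(0)=0$, the second alternative holds. Otherwise, the constant gain above makes $i$ see $e(t)$ at some $t\le n-1$. From then on, $L_{ii}$ can be chosen so that $i$ keeps seeing the error. Thus $C_ie_i(N-1)$ is a nonzero polynomial in the gains, and (10) follows.

At time $(k-1)N$, the test vector $z^k$ is independent of the next $N-1$ gains. Hence, at time $kN-1$, it almost surely satisfies (10) for every $i$. If $i$ sees $z^k$, step 2 makes its next block zero. If not, $z^k$ vanishes at $i$ and its parents, so the next block is again zero.

All test vectors are thus zero at time $N^2$. Their initial values span the state space almost surely, so $\Phi_T=0$. $\square$

### 7.4 Proof of Theorem 3

#### 7.4.1 Proof of (I)

Let each LSE keep $P$ estimates $\tilde x_i^{(k)}$, indexed modulo $P$. Compute $\tilde x_i^{(k+1)}(t+1)$ from the vectors $\tilde x_j^{(k)}(t)$ by (2), with the gains $L_{ij}(k)$, and output $\tilde x_i^{(0)}$.

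This DSE has the form (5), and its errors are governed by its state matrix $F_T$. The matrix $F_T^P$ is block diagonal. Its blocks are cyclic rearrangements of the product $\Phi_T$, so they have the spectrum of $\Phi_T$. $\square$

#### 7.4.2 Proof of (II)

Add to each subsystem a fictitious measured scalar $r_i$, with $r_i^+=\sum_{j\in\mathcal N_i\cap T}r_j$ and true value $r_i\equiv0$. This changes neither the graph nor $\Lambda$. We design an estimator with complex coefficients for the enlarged plant and output the real part of its estimate.

By triangularity, it suffices to treat one strongly connected component $Q$. Every nonempty proper subset $U$ of $Q$ has a parent in $Q\setminus U$. The fictitious states then give $C_UA_{UU^c}\ne0$, so $\Gamma_U\not\equiv0$.

Fix a generic $L$, and let $\lambda_1,\dots,\lambda_m$ be the roots of $\chi_1$. By Lemma 2, their eigenvectors satisfy $C_iv_i^l\ne0$ and $u_i^l\ne0$ for every $i\in Q$. Since $m\le\sum_{i\in Q}(n_i+1)$, we can assign each index $l$ to a subsystem $i(l)$ so that subsystem $i$ receives at most $n_i+1$ indices. Let $J_l$ be the gain whose only nonzero block is the rank-one matrix $\overline{u_i^l}\,(C_iv_i^l)^*$ at $i=i(l)$.

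Replace $L$ by the dynamic local gain

$$L(z)=L+\sum_{l=1}^m\frac{\beta_l}{z-\alpha_l}J_l .$$

Each term requires one complex state at subsystem $i(l)$. The estimator and its error system have characteristic polynomial $\chi_0\psi$, where

$$\psi(z)=\chi_1(z,L(z))\prod_{l=1}^m(z-\alpha_l).$$

Since $J_l$ has rank one, $\chi_1$ is affine in the coefficient of each $J_l$. Hence $\psi$ is a monic polynomial of degree $2m$, and $(\alpha,\beta)\mapsto\psi$ is a polynomial map from $\mathbb C^{2m}$ to $\mathbb C^{2m}$.

At $\beta=0$ its differential satisfies

$$\frac{\delta\psi}{\psi}=\sum_l\frac{h_l(z)\,\delta\beta_l-\delta\alpha_l}{z-\alpha_l},\qquad h_l(z)=-\operatorname{tr}\big[(zI-A-LC)^{-1}J_lC\big].$$

The residue of $h_l$ at the simple eigenvalue $\lambda_k$ is

$$c_{kl}=-\frac{(u^k)^\top J_lCv^k}{(u^k)^\top v^k},$$

and $c_{ll}\ne0$ by the choice of $J_l$.

Take each $\alpha_l$ close to, but different from, $\lambda_l$. The matrix $[c_{kl}/(\lambda_k-\alpha_l)]$ is then invertible: after multiplying column $l$ by $\lambda_l-\alpha_l$, it tends to $\mathrm{diag}(c_{ll})$. If $\delta\psi=0$, taking residues at the $\lambda_k$ gives $\delta\beta=0$. Taking residues at the $\alpha_l$ then gives $\delta\alpha=0$. The differential is therefore invertible.

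A polynomial self-map of $\mathbb C^{2m}$ with an invertible differential at one point has an image that contains the complement of a proper algebraic subset. This is the dominant morphism theorem (see [16]). The image is thus dense, and we can choose $(\alpha,\beta)$ so that all roots of $\psi$ have modulus below $\epsilon$. The roots of $\chi_0$ lie in $\Lambda$.

LSE $i$ has at most $2(n_i+1)$ complex states. Separating real and imaginary parts gives the form (5) with $q_i\le4n_i+4$ and the same spectral radius. $\square$

#### 7.4.3 Proof of (III)

*The plant.* Let $m=4q+3$, $\ell\ge2m+2$ and $\lambda\ge2$. Take a ring of $\ell$ subsystems with states $(a_k,b_k)$, and $2m$ side subsystems with scalar states $h_s$. With $a_0:=a_\ell$, set

$$a_k^+=\lambda a_{k-1}\quad(k\in1:\ell),\qquad h_s^+=\lambda a_s\quad(s\in1:2m),$$

$$b_1^+=\lambda a_\ell,\qquad b_{k+1}^+=\lambda(b_k+2^{-k}h_k)\quad(k\in1:\ell-1),$$

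where $h_k=0$ for $k>2m$. Call these the core states $x_i$. Give each subsystem a second state $x_i'$ with $(x_i')^+=x_i$, and the output $x_i-\lambda x_i'$. Ring subsystem $\ell$ also measures $b_\ell$.

*Observability.* If all outputs of a configuration $T$ vanish at all times, then $x'=x/\lambda$ and $x^+=\lambda x$. If a ring subsystem is absent, the core matrix is nilpotent, so $x=0$. Otherwise, $x^+=\lambda x$ forces all $a_k$ and all present $h_s$ to be equal, makes each $b_k$ a multiple of $a_\ell$, and gives

$$b_\ell=g(T)\,a_\ell,\qquad g(T)=1+\sum_{s\text{ present}}2^{-s}.$$

Since $b_\ell=0$, again $x=0$. So every subnetwork is observable.

*An interpolation condition.* Suppose that a DSE with all $q_i\le q$ is convergent in all configurations. From now on let $T$ contain the whole ring. It is specified by its sets of side subsystems $T_1\subseteq1:m$ and $T_2\subseteq m+1:2m$.

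Each block $F_{ii}$ used in $T$ is Schur. Indeed, it is a diagonal block of the triangular estimator matrix for the configuration formed by $i$ and its present parents.

Consider the plant trajectory proportional to $\lambda^t$ with $a_\ell(t)=\lambda^t$. Its only nonzero output is $b_\ell=g(T)\lambda^t$. Let $G$ be the column through which this output enters the DSE, and $H$ the row producing the estimate of $a_\ell$. The DSE has the solution $\xi(t)=(\lambda I-F_T)^{-1}Gg(T)\lambda^t$. Convergence forces $H(\lambda I-F_T)^{-1}G=1/g(T)$, that is,

$$\Delta(T_1,T_2):=-\det\begin{bmatrix}\lambda I-F_T&G\\H&0\end{bmatrix}=\frac{\det(\lambda I-F_T)}{g(T)}. \tag{11}$$

We regard $\Delta$ as a $2^m\times2^m$ matrix and bound its rank in two ways.

*Upper bound.* Removing ring subsystems $m+1$ and $\ell$ leaves two acyclic halves with no edges between them. One contains $T_1$ and the other $T_2$. Their diagonal blocks in $\lambda I-F_T$ are invertible, since all $F_{ii}$ are Schur.

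The rows of the first half and of subsystem $m+1$ depend only on $T_1$, and they vanish in the columns of the second half. The remaining rows depend only on $T_2$, and they vanish in the columns of the first half. Taking the Schur complement of both halves gives

$$\Delta(T_1,T_2)=d_1(T_1)\,d_2(T_2)\det\big(Y_1(T_1)+Y_2(T_2)\big),$$

where $d_1,d_2$ are scalars and $Y_1,Y_2$ have size $r\le2q+1$. The last determinant is a signed sum of $\binom{2r}{r}\le4^r$ products of a minor of $Y_1$ and a minor of $Y_2$. Therefore

$$\operatorname{rank}\Delta\le4^{2q+1}<2^m. \tag{12}$$

*Lower bound.* Every directed cycle through distinct subsystems has length at least $\ell$. Hence $\operatorname{tr}F_T^k=\sum_{i\in T}\operatorname{tr}F_{ii}^k$ for $k<\ell$. For every $k$, both sides have modulus at most $qM$, because the matrices are Schur. The expansion $\log\det(I-F/\lambda)=-\sum_{k\ge1}\operatorname{tr}F^k/(k\lambda^k)$ then gives

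$$\det(\lambda I-F_T)=\exp(\varepsilon_T)\prod_{i\in T}\det(\lambda I-F_{ii}),\qquad|\varepsilon_T|\le4qM\lambda^{-\ell}.$$

The product is a nonzero function of $T_1$ times a nonzero function of $T_2$. By (11), $\Delta$ has the same rank as $[\exp(\varepsilon_T)/g(T)]$.

Distinct sets have distinct sums of the numbers $2^{-s}$. So $[1/g(T)]$ is a nonsingular Cauchy matrix, and it depends only on $m$. It follows that $\operatorname{rank}\Delta=2^m$ whenever $4qM\lambda^{-\ell}$ is below a positive threshold depending only on $m$. This contradicts (12).

Since $M=\ell+2m$, the threshold is met with $\lambda=2$ and $\ell$ large. It is also met with $\ell=2m+2$ and $\lambda$ large, in which case $M=16q+14$. $\square$

### 7.5 Proof of Theorem 4

We construct gains of periods $P_1,P_2,\dots$, each dividing the next, with $P_0=1$.

*The procedure.* At step $m$, call a periodic gain $L_{mm}$ *acceptable* if its period is a multiple of $P_{m-1}$ and $\rho_Q<\rho$ for every strongly connected $Q\subseteq1:m$ containing $m$. Fix an enumeration of all closed boxes with rational corners and nonempty interior, in the spaces of gain sequences of all periods. Select the first box consisting of acceptable gains, and draw $L_{mm}$ uniformly from it.

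For fixed periods, acceptability of a whole box is an open condition on the earlier gains, so the selection is measurable. Each strongly connected configuration is handled when its last member arrives. By triangularity, it only remains to show that an acceptable box exists almost surely.

*Genericity of the installed gains.* Let $Q\ni m$ be strongly connected, $R=Q\setminus\{m\}$ and $\nu=n_Q$. We need the following properties, from every starting time. The last two are vacuous if $R=\emptyset$.

1. With $L_{mm}=0$, the error on $Q$ is determined by $\nu$ consecutive values of $C_me_m$.
2. The system $e_R^+=\bar A_R(t)e_R+A_{Rm}\omega$ is reachable in $\nu$ steps.
3. The matrix $\bar A_R(t)$ is invertible.

Generic constant gains have these properties. By (8) and strong connectivity, $\Gamma_U\not\equiv0$ for all nonempty proper $U\subset Q$. Lemma 2 then shows that $m$ sees every right eigenvector on $Q$ and that every left eigenvector has $u_m\neq0$.

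The first fact gives property 1, because observability from $C_me_m$ does not depend on $L_{mm}$. The second gives property 2, because a left eigenvector of $\bar A_R$ annihilating $A_{Rm}$ would extend by zero to a left eigenvector on $Q$. Property 3 is Lemma 2 applied to $R$.

For fixed $P_1,\dots,P_{m-1}$, properties 1–3 are finitely many full-rank conditions, polynomial in the installed gains. They hold at one point, so they fail only on a null set. Each installed gain was drawn from a density conditionally on its predecessors, and there are countably many sequences of periods. Hence properties 1–3 hold almost surely for all $Q$.

*Sending one error to zero.* Start from a nonzero error on $Q$ at any time. By property 1, with $L_{mm}=0$ we reach a time $t_1$ at which $m$ sees the error. As long as $m$ keeps seeing it, we can prescribe the next value of $e_m$.

Consider the sequences $\omega(s)=e_m(t_1+s)$, $s\in1:2\nu$, that give $e_R(t_1+2\nu+1)=0$. By property 2 they form a nonempty affine space. On this space each $\omega(s)$ takes every value. Indeed, by properties 2 and 3, the half of the horizon not containing $s$ can produce any terminal state.

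Since $C_m\ne0$, some point of this space satisfies $C_m\omega(s)\ne0$ for all $s$. The gain $L_{mm}$ can realize this sequence and then set $e_m(t_1+2\nu+1)=0$. The whole error on $Q$ is then zero.

*Conclusion.* Repeat this for a basis of the state space of $Q$, and then for each $Q$ in turn. Append zero gains until the length is a multiple of $P_{m-1}$. The resulting periodic gain gives $\Phi_Q=0$ for every $Q$ under consideration. By continuity of the spectral radius, a neighborhood of it is acceptable, and this neighborhood contains one of the enumerated boxes. $\square$

## References

[1] S. Riverso, M. Farina, R. Scattolini, G. Ferrari-Trecate, "Plug-and-play distributed state estimation for linear systems," arXiv:1309.2002, 2013.

[2] M. Farina, R. Carli, "Partition-based distributed Kalman filter with plug and play features," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[3] H. Sasahara, T. Ishizaki, J. Imura, H. Sandberg, "Disconnection-aware attack detection in networked control systems," arXiv:1911.05084, 2019.

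[4] S. Park, N. C. Martins, "A class of LTI distributed observers for LTI plants: necessary and sufficient conditions for stabilizability," arXiv:1401.0926, 2014.

[5] L. Wang, A. S. Morse, "A distributed observer for a time-invariant linear system," arXiv:1609.05800, 2016.

[6] W. Han, H. L. Trentelman, Z. Wang, Y. Shen, "Towards a minimal order distributed observer for linear systems," arXiv:1708.02221, 2017.

[7] H. Xu, S. Liu, L. Shi, "High performance distributed control for large-scale linear systems: a cover-based distributed observer approach," arXiv:2402.06903, 2024.

[8] S.-H. Wang, E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[9] J. P. Corfmat, A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[10] B. D. O. Anderson, J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

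[11] B. D. O. Anderson, A. Linnemann, "Control of decentralized systems with distributed controller complexity," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[12] M. S. Ravi, J. Rosenthal, X. A. Wang, "On decentralized dynamic pole placement and feedback stabilization," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[13] P. P. Khargonekar, K. Poolla, A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] Z. Artstein, G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Syst.*, vol. 17, 2005.

[15] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[16] R. Hermann, C. F. Martin, "Applications of algebraic geometry to systems theory, Part I," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[17] N. Nisan, "Lower bounds for non-commutative computation," *Proc. ACM Symposium on Theory of Computing*, 1991.

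[18] M. A. Forbes, A. Shpilka, I. Tzameret, A. Wigderson, "Proof complexity lower bounds from algebraic circuit complexity," *Proc. Computational Complexity Conference*, 2016.
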